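\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
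\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Gtwo}{\mathsf{G}_2}
\newcommand{\Ff}{\mathsf{F}_4}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Homeo}{\mathrm{Homeo}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{On the manifolds where linear group equivariant non-expansive operators are represented by permutant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a group acts transitively on a finite set, its linear equivariant non-expansive operators (GENEOs) are exactly those produced by permutant measures of total variation at most one. This equivariant Birkhoff--von Neumann theorem is due to Bocchi, Botteghi, Brasini, Frosini and Quercioli, who proposed extending it to topological groups. In this paper we determine, up to finite coverings, the closed manifolds to which it extends. If it holds for some compact transitive group, then the manifold is finitely covered by a product of odd-dimensional spheres and a compact Lie group. Conversely, every such product carries a group for which it holds. On simply connected manifolds we list all the actions for which the theorem holds for operators of small range, or equivalently for all operators when continuous maps are allowed in place of homeomorphisms. The proof turns the question into one about vector fields and solves it by means of the homotopy theory of Lie groups.
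\end{abstract}

\section*{Introduction}

Equivariant operators are the standard way of building a known symmetry into a neural network. Those that are also non-expansive (GENEOs) do not amplify errors in the data, and they have been proposed as models of observers and as components of interpretable networks~\cite{BFGQ}. It is therefore useful to have a recipe that produces all of them.

For linear operators on a finite domain $X$, such a recipe was found by Bocchi, Botteghi, Brasini, Frosini and Quercioli~\cite{BBBFQ}. One averages the rearrangements of a signal with respect to a \emph{permutant measure}, that is, a signed measure on the permutations of $X$ which is invariant under conjugation by the group $G$. When $G$ is transitive, the measures of total variation at most $1$ give precisely the linear GENEOs. Conti, Frosini and Quercioli~\cite{CFQ} have extended this to operators between different finite domains, replacing permutations by arbitrary maps. Many signals, however, live on spheres, Grassmannians and other homogeneous manifolds~\cite{CGKW,KT}, and the extension to topological groups is the problem with which~\cite{BBBFQ} closes.

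In this paper we address that problem for compact groups acting transitively on closed connected manifolds, with homeomorphisms in the role of permutations. The answer is a classification. \emph{If the theorem of~\cite{BBBFQ} holds on $X$ for some such group, then $X$ is finitely covered by a product of odd-dimensional spheres and a compact Lie group, and every such product occurs.} For simply connected $X$ we list all the actions for which the theorem holds with continuous maps. The same list describes the actions for which it holds with homeomorphisms for operators of small range. For homeomorphisms and arbitrary range, the only entries of the list that we leave undecided are those involving $\Sp(24m)$ acting on $S^{96m-1}$. For compact symmetric spaces nothing is left undecided.

Our result has three kinds of predecessors. Sufficient conditions for representing a Markov chain by random smooth or continuous maps were given by Quas~\cite{Qu} and by Jost, Kell and Rodrigues~\cite{JKR}. In that language, we are asking on which homogeneous spaces every invariant chain has such a representation. Berestovskii and Nikonorov~\cite{BN} studied Riemannian manifolds in which any point can be moved to any other by an isometry of constant displacement, and proved that the simply connected ones are products of a Euclidean space, odd-dimensional spheres and compact Lie groups. We arrive at the same compact factors from a hypothesis on maps that are merely continuous. Finally, our question turns out to be whether $G/M\to G/K$ has a section, where $K$ is the stabilizer of a point and $M$ that of a generic pair of points. For trivial $M$ this was answered by Scheerer~\cite{Sch73}, and for Stiefel manifolds it is classical~\cite{Ja58,Ja76}. We use both results. To our knowledge, the general case has not been treated before.

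The paper is organized as follows. Section~\ref{setting} contains the definitions and the basic examples. In Section~\ref{fields} we reduce the problem to the existence of certain vector fields (Theorem~\ref{criterion}). In Section~\ref{actions} we prove the classification of the actions (Theorem~\ref{main}), and in Section~\ref{domains} we deduce that of the domains (Theorem~\ref{manifolds}). Section~\ref{discussion} discusses what remains open.

\section{Mathematical setting}\label{setting}

Let $X$ be a closed connected manifold, and let $G$ be a compact Lie group acting smoothly, effectively and transitively on $X$. We fix an invariant Riemannian metric and a point $o\in X$, with stabilizer $K$. Lie algebras are denoted by gothic letters, and $\fp:=\fg/\fk=T_oX$. The orbits of $G$ in $X\times X$ are the sets $O_y:=G\cdot(o,y)$, for $y\in X$. Signals are the elements of $C(X)=C(X,\R)$, with the uniform norm. Composition is written as juxtaposition, and $\|\cdot\|$ applied to a measure is its total variation.

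\begin{rem}
A compact transitive group of homeomorphisms of a connected manifold is a Lie group~\cite[Section 6.3]{MZ}. Our setting therefore covers all such groups.
\end{rem}

\subsection{Group equivariant operators}

\begin{defn}
A \emph{linear GEO} is a bounded linear map $F\colon C(X)\to C(X)$ with $F(\varphi g)=F(\varphi)g$ for all $\varphi\in C(X)$ and $g\in G$. It is a \emph{linear GENEO} if $\|F\|\le1$.
\end{defn}

By the Riesz theorem, the formula
$$F(\varphi)(go)=\int_X\varphi(gy)\,d\nu(y)$$
gives a bijection between linear GEOs $F$ and $K$-invariant finite signed measures $\nu$ on $X$, and $\|F\|=\|\nu\|$. We call $\nu$ the \emph{kernel} of $F$. The \emph{range} of $F$ is the largest distance from $o$ of a point of $\supp(\nu)$.

\subsection{Permutant measures}

We give $C(X,X)$ and $\Homeo(X)$ the uniform topology. Both are Polish spaces.

\begin{defn}
A \emph{generalized permutant measure} is a finite signed Borel measure $\mu$ on $C(X,X)$ that is invariant under $h\mapsto ghg^{-1}$ for every $g\in G$. It is a \emph{permutant measure} if it is concentrated on $\Homeo(X)$. We set
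$$F_\mu(\varphi)(x):=\int\varphi(h(x))\,d\mu(h).$$
\end{defn}

The function $F_\mu(\varphi)$ is continuous by dominated convergence. The identity $\varphi gh=\varphi(ghg^{-1})g$ shows that $F_\mu$ is a linear GEO, and clearly $\|F_\mu\|\le\|\mu\|$. The formula in~\cite{BBBFQ} has $h^{-1}$ in place of $h$. This makes no difference, since inversion preserves the class of permutant measures.

\begin{defn}
The pair $(X,G)$ has the \emph{representation property} if every linear GENEO is $F_\mu$ for some permutant measure with $\|\mu\|\le1$. It has the \emph{local representation property} if, for some $\delta>0$, this is true of all linear GENEOs of range at most $\delta$. It has the \emph{weak representation property} if every linear GENEO is $F_\mu$ for some generalized permutant measure with $\|\mu\|\le1$.
\end{defn}

The representation property is the conclusion of~\cite[Theorem 3]{BBBFQ}. The first part of the next statement adapts the averaging argument of that paper.

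\begin{prop}\label{graphs}
Let $F$ be a linear GEO with kernel $\nu$, and let $\mathcal H$ be $C(X,X)$, $\Homeo(X)$ or the isometry group of $X$.
\begin{enumerate}
\item If $O_y$ contains the graph of a map in $\mathcal H$ for every $y\in\supp(\nu)$, then $F=F_\mu$ with $\mu$ concentrated on $\mathcal H$ and $\|\mu\|=\|F\|$.
\item If $\nu$ is a probability measure and $F=F_\mu$ with $\|\mu\|\le1$, then $\mu$ is a probability measure, and the graph of $\mu$-almost every map lies in $\bigcup_{y\in\supp(\nu)}O_y$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) The pairs $(y,h)\in\supp(\nu)\times\mathcal H$ such that $O_y$ contains the graph of $h$ form a closed set. The Jankov--von Neumann theorem~\cite[18.1]{Ke} gives a universally measurable choice $y\mapsto h_y$ of such a map. Let $dg$ be the Haar probability of $G$, and let $\mu$ be the image of $\nu\otimes dg$ under $(y,g)\mapsto gh_yg^{-1}$. It is invariant under conjugation, and $\|\mu\|\le\|\nu\|$. For fixed $y$, the point $gh_yg^{-1}(o)$ lies in $Ky$ and its distribution is $K$-invariant. Hence
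$$F_\mu(\varphi)(o)=\int_X\int_K\varphi(ky)\,dk\,d\nu(y)=\int_X\varphi\,d\nu.$$
So $F_\mu=F$, and then $\|\mu\|\ge\|F\|=\|\nu\|$.

(2) The total mass of $\mu$ is $F(1)=1$, so $\mu$ is a probability measure. The distribution of $h(go)$ is $g_*\nu$. Thus, for each $x$, the pair $(x,h(x))$ lies almost surely in the closed set $\bigcup_{y\in\supp(\nu)}O_y$. We apply this to a countable dense set of points $x$ and use the continuity of $h$.
\end{proof}

\begin{cor}\label{orbits}
The pair $(X,G)$ has the representation property (respectively, the weak one) if and only if every orbit $O_y$ contains the graph of a homeomorphism (respectively, of a continuous map). Each of these properties holds for $G$ if and only if it holds for the identity component $G^0$, and it holds for $G$ if it holds for a transitive closed subgroup.
\end{cor}

\begin{proof}
The first assertion follows from Proposition~\ref{graphs}, with $\nu$ in part (2) the invariant probability on $Ky$. The assertion on subgroups is then clear. Finally, $O_y$ is a finite disjoint union of $G^0$-orbits, permuted transitively by $G$. A graph in $O_y$ is connected, so it lies in one of them, and its translates are graphs lying in the others.
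\end{proof}

The following three examples will be the building blocks of the classification.

\begin{ex}\label{exgroup}
If $G$ is connected and acts on itself by left translations, each $O_y$ is the graph of a right translation. The representation property holds.
\end{ex}

\begin{ex}\label{exsphere}
Let $X$ be the unit sphere of $\KK^n$, where $\KK$ is $\R$, $\C$ or $\HH$, scalars act on the right, and $n\ge2$. A continuous map $u\colon X\to X$ with $\langle x,u(x)\rangle_\KK=0$ for all $x$ exists if and only if
\begin{equation}\label{james}
n\text{ is even }(\KK=\R,\C),\qquad\qquad 24\text{ divides }n\ (\KK=\HH);
\end{equation}
see~\cite{Ja58,Ja76}. For $n\ge3$, the orbits in $X\times X$ of $\SO(n)$, $\SU(n)$ and $\Sp(n)$, respectively, are the level sets of $\langle\cdot,\cdot\rangle_\KK$. If (\ref{james}) holds, the level set of value $c$ contains the graph of
$$x\mapsto xc+u(x)\sqrt{1-|c|^2}.$$
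So the weak representation property holds. On $\R^{2m}=\C^m$ we can take $u(x)=x\mathbf i$, and on $\C^{2m}=\HH^m$ we can take $u(x)=x\mathbf j$. The maps above are then isometries, and the representation property holds. It also holds for $\Spin(7)$ acting on $S^7=\Spin(7)/\Gtwo$. Indeed, $\Gtwo$ is transitive on $S^6$, so the orbits of pairs are those of $\SO(8)$.
\end{ex}

\begin{ex}\label{extriality}
The space $\Spin(8)/\Gtwo$ is the product $S^7\times S^7$ of the unit spheres in the vector representation $\R^8$ and in a half-spin representation $W$. Let $L_x$ be Clifford multiplication by $x\in\R^8$, from $W$ to the other half-spin representation. The stabilizer of an orthonormal pair $(x,u)$ acts on $W$ as the group $\SU(4)$ of the complex structure $J=L_x^{-1}L_u$. Hence, for unit vectors $w,w'\in W$, the orbit of $(x,u,w,w')$ is determined by $\langle w,w'\rangle$ and $\langle Jw,w'\rangle$.

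Let us identify $\R^8$ with $\HH^2$. The complex structures $J_x:=L_x^{-1}L_{x\mathbf i}$ and $J'_x:=L_x^{-1}L_{x\mathbf j}$ are orthogonal and anticommute. For $t\in\R$ and $c_0^2+c_1^2+c_2^2=1$, the map
$$(x,w)\mapsto\bigl(x\cos t+x\mathbf i\sin t,\ (c_0+c_1J_x+c_2J'_x)w\bigr)$$
is therefore a diffeomorphism whose graph lies in a single orbit, and every orbit occurs. The representation property holds.
\end{ex}

\section{Representation of linear GENEOs via vector fields}\label{fields}

The orbits $O_y$ close to the diagonal can be identified with orbits of tangent vectors. It turns out that these decide the weak representation property.

\begin{thm}\label{criterion}
The following conditions are equivalent.
\begin{enumerate}
\item[(W)] $(X,G)$ has the weak representation property.
\item[(L)] $(X,G)$ has the local representation property.
\item[(V)] Every orbit of $G$ in $TX$ contains the image of a continuous vector field.
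\end{enumerate}
If they fail, there are linear GENEOs with smooth non-negative kernel and arbitrarily small range that are not $F_\mu$ for any generalized permutant measure with $\|\mu\|\le1$.
\end{thm}

\begin{proof}
A vector field with values in the orbit of $v\in\fp$ is the same as a section of $G/K_v\to G/K$. It is also the same as a continuous map
\begin{equation}\label{fv}
f_v\colon G\to Kv\quad\text{with}\quad f_v(gk)=k^{-1}f_v(g)\quad(g\in G,\ k\in K).
\end{equation}

Suppose that (V) fails for $v$. We may rescale $v$ to be as short as we like, and then $y=\exp_o v$ has stabilizer $K_v$ in $K$. Let $U$ be a thin $K$-invariant tubular neighborhood of $Ky$, with equivariant retraction $r\colon U\to Ky\cong Kv$. Let $F$ have as kernel a smooth $K$-invariant probability density supported in $U$. If $F=F_\mu$ with $\|\mu\|\le1$, Proposition~\ref{graphs}(2) gives a continuous map $h$ with $g^{-1}h(go)\in U$ for all $g$. Then $g\mapsto r(g^{-1}h(go))$ satisfies (\ref{fv}), a contradiction. This proves the last assertion, and shows that each of (W) and (L) implies (V).

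Suppose now that (V) holds. By the principal orbit theorem~\cite[Chapter IV]{Br}, applied to the action of $K$ on $X$, there is a short vector $v$ such that $M:=K_v$ has a fixed point in every $K$-orbit. Let $s$ be a section of $G/M\to X$, which we can take to be smooth. For $y$ fixed by $M$, the map $h_y(x):=s(x)y$ is well defined and has its graph in $O_y$. This gives (W). As $y\to o$, the maps $h_y$ tend to $h_o=\mathrm{id}_X$ in the $C^1$ topology, so they are diffeomorphisms for $y$ near $o$. Proposition~\ref{graphs}(1) now gives (L).
\end{proof}

\section{Classification of the actions}\label{actions}

We write $\fg=\mathfrak t\oplus\fg_1\oplus\dots\oplus\fg_s$, where $\mathfrak t$ is the center and the ideals $\fg_j$ are simple, and we denote by $p_j$ the projection onto $\fg_j$. The exceptional groups and their Lie algebras are both written $\Gtwo,\Ff,\E_6,\E_7,\E_8$.

\begin{defn}\label{admissible}
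The pair $(\fg,\fk)$ is \emph{admissible} if the center of $\fk$ meets $[\fg,\fg]$ trivially and, for each simple ideal $\fh$ of $\fk$, there is an index $j$ for which one of the following holds.
\begin{enumerate}
\item[(a)] $p_j\colon\fh\to\fg_j$ is an isomorphism.
\item[(b)] $\fh\cong\so(7)$, $\fg_j\cong\so(8)$ and $p_j(\fh)\ne0$.
\item[(c)] $\fh\subset\fg_j$, and $(\fg_j,\fh)$ is isomorphic to one of the standard pairs
\begin{gather*}
(\so(2m),\so(2m-1)),\ m\ge3;\qquad(\su(2m),\su(2m-1)),\ m\ge2;\\
(\fsp(24m),\fsp(24m-1)),\ m\ge1;\qquad(\so(7),\Gtwo);\qquad(\so(8),\Gtwo).
\end{gather*}
\end{enumerate}
\end{defn}

We can now state our main result.

\begin{thm}\label{main}
If $(X,G)$ has the weak, or equivalently the local, representation property, then $(\fg,\fk)$ is admissible. Conversely, if $X$ is simply connected and $(\fg,\fk)$ is admissible, then $(X,G)$ has both properties. If in addition no pair $(\fsp(24m),\fsp(24m-1))$ occurs in {\rm(c)}, then it has the representation property.
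\end{thm}

We begin with the first assertion, and assume (V) until Subsection~\ref{construction}. By Corollary~\ref{orbits} we can take $G$ connected. We replace it with a finite cover
$$G=T\times G',\qquad G'=G_1\times\dots\times G_s,$$
where $T$ is a torus and each $G_j$ is simple and simply connected. The maps (\ref{fv}) are surjective, so each orbit $Kv$ is connected and equals $K^0v$. Thus (V) also holds on $G/K^0$, and we can take $K$ connected. The algebra $\fk$ contains no non-zero ideal of $\fg$.

Since $K$ is compact, every subquotient of $\fp$ is isomorphic to a submodule. So the maps $f_v$ exist for the vectors of all subquotients.

\begin{lem}\label{basic}
\leavevmode
\begin{enumerate}
\item For $v\in\fp$ and $i\ge1$, the kernel of $\pi_i(K)\to\pi_i(G)$ lies in the image of $\pi_i(K_v)$.
\item The algebra $\fk\cap\fg_j$ has smaller rank than $\fg_j$.
\end{enumerate}
\end{lem}

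\begin{proof}
(1) After a left translation we have $f_v(1)=v$. Then $f_v$ extends the map $k\mapsto k^{-1}v$ from $K$ to $G$. A class that dies in $G$ therefore dies in $K/K_v$, and so it comes from $K_v$.

(2) Let $v$ be a non-zero vector of $\fg_j/(\fk\cap\fg_j)$. The restriction of $f_v$ to $G_j$ defines a vector field without zeros on $G_j/(K\cap G_j)^0$. If the ranks were equal, this manifold would have positive Euler characteristic by the Hopf--Samelson theorem.
\end{proof}

For an orthogonal module $V$ of a compact Lie algebra, let $q_V(\xi):=-\mathrm{tr}(\xi_V^2)$. This is an invariant non-negative quadratic form. We call a simple ideal $\fh$ of $\fk$ \emph{large} if it is contained in some $\fg_j$ and $q_{\fg_j}<2q_\fh$ on $\fh\setminus\{0\}$. Large ideals are few enough to be examined one at a time. The other ideals will be handled together, because stabilizers of suitable vectors have abelian projections to them.

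\subsection{Large ideals}

\begin{lem}\label{list}
Let $\fh\subset\fg_j$ be a large ideal, with connected subgroup $H$. Up to local isomorphism, $(G_j,H)$ is one of the following pairs, where $n\ge7$ whenever $G_j=\Spin(n)$.
\begin{enumerate}
\item[(i)] $(\SU(n),\SU(k))$ with $k<n<2k$; $(\Sp(n),\Sp(k))$ with $k<n\le2k$; $(\Spin(n),\Spin(k))$ with $k<n\le2k-3$.
\item[(ii)] $(\SU(n),\Sp(k))$ with $k\ge2$, or $(\Spin(n),\SU(k))$, where $n\in\{2k,2k+1\}$.
\item[(iii)] $(\Spin(n),\Gtwo)$ with $n\le9$; $(\Spin(n),\Spin(7))$ with $9\le n\le11$, embedded by the spin representation.
\item[(iv)] $(\Gtwo,\SU(3))$; $(\Ff,\Spin(k))$ with $k=7,8,9$; $(\E_6,\Spin(9))$; $(\E_6,\Spin(10))$; $(\E_6,\Ff)$; $(\E_7,\Spin(12))$; $(\E_7,\E_6)$; $(\E_8,\E_7)$.
\end{enumerate}
\end{lem}

\begin{proof}
On $\fh$ we have $q_{\fg_j}/q_\fh=\iota\,h^\vee(\fg_j)/h^\vee(\fh)$, where the positive integer $\iota$ is the Dynkin index of the embedding and $h^\vee$ is the dual Coxeter number. The number $2h^\vee-2$ is the least dimension of a non-zero complex coadjoint orbit~\cite{Wa}. Restricting linear forms from $\fg_j$ to $\fh$ therefore gives $h^\vee(\fh)\le h^\vee(\fg_j)$. So $\fh$ is large exactly when
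\begin{equation}\label{coxeter}
\iota=1\quad\text{and}\quad h^\vee(\fg_j)<2h^\vee(\fh).
\end{equation}
The values of $h^\vee$ are $n$ for $\su(n)$, $n+1$ for $\fsp(n)$, $n-2$ for $\so(n)$ with $n\ge5$, and $4,9,12,18,30$ for the five exceptional algebras.

We now use Dynkin's tables~\cite{Dy}. If $\fg_j$ is classical, $\iota=1$ says that its defining module has index $1$ over $\fh$ in the unitary and symplectic cases, and index $2$ in the orthogonal case. The irreducible modules of index $1$ are the defining modules of $\su(k)$ and $\fsp(k)$, up to duality. Up to automorphisms, those of index $2$ are the vector modules of $\so(k)$ with $k\ge5$, the spin module of $\so(7)$ and the $7$-dimensional module of $\Gtwo$. Together with (\ref{coxeter}), this gives (i)--(iii). The simple subalgebras of the exceptional algebras that satisfy (\ref{coxeter}) are those in (iv), and each is unique up to automorphism.
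\end{proof}

We need two topological lemmas. The first is a classical application of Steenrod operations (cf.~\cite{Ja76}). We write $V_l(\KK^n)$ for the manifold of orthonormal $l$-frames in $\KK^n$.

\begin{lem}\label{stiefel}
Let $k\ge2$, and $k\ge3$ if $\KK=\R$. The projection $V_4(\KK^{k+2})\to V_2(\KK^{k+2})$ has no section.
\end{lem}

\begin{proof}
We use coefficients modulo $2$, $3$, $5$ for $\KK=\R,\C,\HH$, respectively. The cohomology of the total space has four standard generators, which we index by their degrees. The upper two come from the base, and the base has no reduced cohomology in the degrees of the lower two. A section would therefore annihilate the lower generators but not the upper ones. So no Steenrod operation could take a lower generator to a non-zero multiple of an upper one.

For $\KK=\R$ the generators are $x_{k-2},\dots,x_{k+1}$, and $Sq^ix_a=\binom ai x_{a+i}$. Then $k-1$, $\binom{k-2}2$ and $\binom{k-1}2$ would all be even. This is impossible, since the last two differ by $k-2$.

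In the other cases $P^1x_{2a+1}=\pm a\,x_{2(a+p-1)+1}$ modulo $p$. For $\KK=\C$ the generators correspond to $a=k-2,\dots,k+1$, so $3$ would divide both $k-2$ and $k-1$. For $\KK=\HH$ they correspond to $a=2k-3,2k-1,2k+1,2k+3$, so $5$ would divide both $2k-3$ and $2k-1$.
\end{proof}

\begin{lem}\label{jordan}
For $k\ge3$, the structure group of $\SU(2k)\to\SU(2k)/\Sp(k)$ cannot be reduced to $\Sp(1)^k$. The structure group of $\E_6\to\E_6/\Ff$ cannot be reduced to $\Spin(8)$.
\end{lem}

\begin{proof}
Let us write the bundle as $P\to P/H$ and call $M$ the smaller group. We set $d=4$ in the first case and $d=8$ in the second. The space $P/H$ is simply connected, and its integral cohomology is an exterior algebra whose first two generators are $x_{d+1}$ and $x_{2d+1}$. Moreover, $Sq^dx_{d+1}=x_{2d+1}$ modulo $2$ (see~\cite{MT}, and~\cite{Ar} for $\E_6/\Ff$). Up to homotopy, the $(2d+1)$-skeleton of $P/H$ is thus $S^{d+1}\cup e^{2d+1}$, with an attaching map detected by $Sq^d$. The $2$-primary part of this map is an odd multiple of the suspension of $\gamma$, where $\gamma\in\pi_{2d-1}(S^d)$ is the Hopf class $\nu_4$ or $\sigma_8$ of~\cite{To}.

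A reduction would lift the classifying map $P/H\to BH$ to $BM$. Let $\beta\in\pi_{d+1}(BM)=\pi_d(M)$ be the restriction of the lift to $S^{d+1}$. Since $\pi_d(P)=0$, the image of $\beta$ generates $\pi_d(H)=\Z_2$, so $\beta\ne0$. Since the lift extends over $e^{2d+1}$, we have $\beta\circ\gamma=0$.

If $d=4$, some component of $\beta$ is $\eta_3\in\pi_4(S^3)$. But $\eta_3\circ\nu_4=\nu'\circ\eta_6\ne0$ by~\cite[Proposition 5.8 and (5.9)]{To}, a contradiction.

If $d=8$, we use the homeomorphism $\Spin(8)\approx S^7\times\Spin(7)$ and the projections of $\Spin(7)$ onto $\Spin(7)/\Gtwo=S^7$ and $\Spin(7)/\Spin(6)=S^6$. The resulting map $\Spin(8)\to S^7\times S^7\times S^6$ is injective on $\pi_8$. Indeed, a class killed by the first two components comes from $\pi_8(\Gtwo)=\Z_2$, and this group maps onto $\pi_8(S^6)=\Z_2$ because $\pi_7(\SU(3))=0$. Hence $\beta$ maps to $\eta_7$ or to $\eta_6^2$ in one of the spheres. The stable classes $\eta\sigma$ and $\eta^2\sigma$ are non-zero~\cite[Chapter XIV]{To}, so again $\beta\circ\gamma\ne0$.
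\end{proof}

\begin{prop}\label{large}
Every large ideal satisfies condition {\rm(c)} of Definition~\ref{admissible}.
\end{prop}

\begin{proof}
We go through Lemma~\ref{list}. Let $N$ be the identity component of the normalizer of $H$ in $G_j$. It contains $p_j(K)$, so every $N$-submodule $V$ of $\fg_j/\mathfrak n$ is a subquotient of $\fp$.

\emph{Pairs of equal rank.} Lemma~\ref{basic}(2) excludes $(\Gtwo,\SU(3))$, $(\Ff,\Spin(8))$ and $(\Ff,\Spin(9))$.

\emph{Stiefel manifolds.} In case (i), let $l:=n-k$, so that $l\le k$. We have $G_j/H=V_l(\KK^n)$, and we take an injective map $v$ in $V=\mathrm{Hom}_\KK(\KK^l,\KK^k)$. All the values of $f_v$ are injective maps. The formula $gH\mapsto g\circ f_v(g)$ therefore assigns continuously to each $l$-frame $l$ independent vectors orthogonal to it. If $l\ge2$, we restrict this assignment to $V_2(\KK^{k+2})\subset V_l(\KK^n)$ and orthonormalize two of the vectors. This contradicts Lemma~\ref{stiefel}. Hence $l=1$, and (\ref{james}) gives (c).

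The same argument excludes $(\Ff,\Spin(7))$. In that case $N=\Spin(7)\cdot\Spin(2)$ lies in $\Spin(9)$. We take $V=\so(9)/\mathfrak n=\mathrm{Hom}(\R^2,\R^7)$ and restrict $f_v$ to $\Spin(9)$.

\emph{Hermitian matrices.} For $(\SU(2k),\Sp(k))$ and $(\E_6,\Ff)$ we have $N=H$. The module $\fg_j/\fh$ is the space of traceless Hermitian matrices $\mathrm{Herm}_0(k,\HH)$ or $\mathrm{Herm}_0(3,\mathbb O)$. A diagonal matrix $v$ with distinct entries has stabilizer $\Sp(1)^k$ or $\Spin(8)$, and $f_v$ reduces $G_j\to G_j/H$ to this subgroup. Lemma~\ref{jordan} leaves only $(\SU(4),\Sp(2))=(\Spin(6),\Spin(5))$, which is in (c).

\emph{The remaining pairs.} The pairs $(\Spin(7),\Gtwo)$ and $(\Spin(8),\Gtwo)$ are in (c). All the others appear in the following table, where $\mathfrak a$ stands for an abelian algebra and $v$ is a suitable vector of $V$.

\begin{center}
\begin{tabular}{c|l|l|l|l|c}
&$G_j$&$H$&$V$&$\mathfrak n_v$&$i$\\ \hline
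1&$\SU(2k+1)$&$\Sp(k)$&$\mathrm{Herm}_0(k,\HH)\oplus\HH^k$&$\mathfrak a$&4\\
2&$\Spin(2k)$, $\Spin(2k+1)$&$\SU(k)$&$\Lambda^2\C^k$&$\su(2)^{\lfloor k/2\rfloor}\oplus\mathfrak a$&5\\
3&$\Spin(9)$&$\Gtwo$&$\R^7\oplus(\R^7\otimes\R^2)$&$0$&6\\
4&$\Spin(n)$, $9\le n\le11$&$\Spin(7)$&$\R^7\oplus(\R^8\otimes\R^{n-8})$&$\su(3)\oplus\mathfrak a$&14\\
5&$\E_6$&$\Spin(9)$&$\R^9\oplus(\R^{16}\otimes\R^2)$&$\Gtwo$&7\\
6&$\E_6$&$\Spin(10)$&$\C^{16}$&$\su(5)\oplus\mathfrak a$&7\\
7&$\E_7$&$\Spin(12)$&$\fg_j/\mathfrak n$&$\su(2)^3$&7\\
8&$\E_7$&$\E_6$&$\fg_j/\mathfrak n$&$\so(8)$&9\\
9&$\E_8$&$\E_7$&$\fg_j/\mathfrak n$&$\so(8)$&19
\end{tabular}
\end{center}

The vectors are chosen as follows.
\begin{itemize}
\item In row 1, $v$ consists of a diagonal matrix with distinct entries and a vector with no zero coordinate.
\item In row 2, it is a skew form in normal form with distinct non-zero coefficients.
\item In row 3, it is $(a,\,b\otimes e_1+2c\otimes e_2)$, where $a,b,c$ are orthonormal imaginary octonions that generate $\mathbb O$.
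\item In rows 4 and 5, it is $(a,\,b\otimes e_1)$ with $a,b\ne0$. In row 5 we also require that both half-spin components of $b$, relative to the stabilizer $\Spin(8)$ of $a$, be non-zero.
\item In row 6, it is a pure spinor, so $\su(5)$ is the standard subalgebra of $\so(10)$.
\item In rows 7--9, $G_j/N$ is the symmetric space EVI, EVII or EIX, and $v$ is regular. The stabilizer is read from the Satake diagram~\cite[Chapter X, Table VI]{He}.
\end{itemize}

For $i\ge2$, the group $\pi_i(H)$ is a direct summand of $\pi_i(N)$. Applying $p_j$ to Lemma~\ref{basic}(1), we obtain
\begin{equation}\label{test}
\ker\bigl(\pi_i(H)\to\pi_i(G_j)\bigr)\subseteq\mathrm{im}\bigl(\pi_i(N_v)\to\pi_i(N)\bigr).
\end{equation}
We check that (\ref{test}) fails in each row. The homotopy groups can be found in~\cite{Mi67,Mi95}.
\begin{itemize}
\item In rows 2, 5, 7, 8 and 9, the number $(i-1)/2$ is an exponent of $H$, but not of $G_j$ or of $N_v$. So $\pi_i(H)$ is infinite, while $\pi_i(G_j)$ and $\pi_i(N_v)$ are finite.
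\item In rows 1 and 3, $\pi_i(G_j)=\pi_i(N_v)=0$, while $\pi_4(\Sp(k))=\Z_2$ and $\pi_6(\Gtwo)=\Z_3$.
\item In row 4, $\pi_{14}(\Spin(7))=\Z_{2520}\oplus\Z_8\oplus\Z_2$ has an element of order $5$. It dies in $\pi_{14}(\Spin(9))=\Z_8\oplus\Z_2$, hence in $G_j$. It cannot come from $\pi_{14}(\SU(3))=\Z_{84}\oplus\Z_2$.
\item In row 6, $\pi_7(\E_6)=0$. The map $\pi_7(\SU(5))\to\pi_7(\Spin(10))$ is in the stable range, and by Bott periodicity its cokernel is $\pi_7(\mathrm O/\mathrm U)=\Z_2$.
\end{itemize}
This excludes all the pairs that are not in (c).
\end{proof}

We record that the centralizer of a large ideal in $\fg_j$ is $\mathfrak u(1)$ for the unitary pairs in (c), $\fsp(1)$ for the symplectic pairs, and zero for the others.

\subsection{The other ideals and the center}

The next lemma uses the comparison of trace forms introduced by Andreev, Vinberg and Elashvili~\cite{AVE}.

\begin{lem}\label{trace}
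Suppose that $\fg_j$ contains no large ideal, and let $\fl:=p_j(\fk)$. There is $v\in\fp$ such that $p_j(\fk_v)$ is abelian and contained in $[\fl,\fl]$.
\end{lem}

\begin{proof}
The group $K$ acts on $V:=\fg_j/(\fk\cap\fg_j)\subseteq\fp$ through $p_j$. Each simple ideal of $\fl$ is $p_j(\fh)$ for some simple ideal $\fh$ of $\fk$, and we claim that $q_V\ge q_\fl$ on it. If $\fh\subset\fg_j$, then $q_V=q_{\fg_j}-q_\fh\ge q_\fh=q_\fl$ there, because $\fh$ is not large. Otherwise $\fh$ commutes with $\fk\cap\fg_j$, and $q_V=q_{\fg_j}\ge q_\fl$ there. On the center of $\fl$ we have $q_V=q_{\fg_j}$ and $q_\fl=0$. The center and the simple ideals are mutually orthogonal for every invariant form, so
$$q_V(\xi)-q_\fl(\xi)\ge q_{\fg_j}(\xi_0)\qquad(\xi\in\fl),$$
where $\xi_0$ is the central component of $\xi$.

Let $v$ lie on a principal orbit of $V$, and set $\mathfrak m:=\fl_v=p_j(\fk_v)$. The slice representation at $v$ is trivial. So $V$, as an $\mathfrak m$-module, is the sum of $\fl/\mathfrak m$ and a trivial module. For $\xi\in\mathfrak m$ this gives $q_V(\xi)-q_\fl(\xi)=-q_{\mathfrak m}(\xi)$. Hence $q_{\mathfrak m}(\xi)=q_{\fg_j}(\xi_0)=0$, which means that $\mathfrak m$ is abelian and $\xi_0=0$.
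\end{proof}

We will use the following two theorems of Scheerer.

\begin{lem}[Scheerer~\cite{Sch73,Sch68}]\label{scheerer}
Let $P$ be a compact simply connected Lie group.
\begin{enumerate}
\item If $H$ is a closed subgroup and $P\to P/H$ has a continuous section, then $P/H$ is homeomorphic to $Q\times(S^7)^b$, for some compact Lie group $Q$ and some $b\ge0$.
\item A compact Lie group that is homotopy equivalent to $P$ is isomorphic to $P$.
\end{enumerate}
\end{lem}

\begin{prop}\label{small}
Every simple ideal $\fh$ of $\fk$ that is not large satisfies {\rm(a)} or {\rm(b)}.
\end{prop}

\begin{proof}
We first find $v\in\fp$ such that the projection of $\fk_v$ to $\fh$ is abelian.

Suppose that $\fh$ lies in no single $\fg_j$, and choose $j$ with $p_j(\fh)\ne0$. Then $p_j(\fh)$ is an irreducible $K$-submodule of $\fg$, isomorphic to $\fh$ and different from it. The only submodule of $\fk$ isomorphic to $\fh$ is $\fh$ itself, so $p_j(\fh)$ embeds in $\fp$. We take as $v$ a regular element of this copy of $\fh$.

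Suppose instead that $\fh\subset\fg_j$. If $\fg_j$ contained a large ideal, then $\fh$ would centralize it. By Proposition~\ref{large} the two ideals would span $\fsp(n-1)\oplus\fsp(1)\subset\fsp(n)$, against Lemma~\ref{basic}(2). So Lemma~\ref{trace} applies and provides $v$.

Let $H\subset G'$ be the connected subgroup with Lie algebra $\fh$. Since $G'$ is simply connected, $f_v|_{G'}$ lifts to the covering $K/K_v^0$ of $Kv$. The lift is $H$-equivariant because $H$ is connected. The homomorphism from $K$ to the adjoint group of $H$ takes $K_v^0$ into a maximal torus. We thus obtain an $H$-equivariant map $G'\to H/T_H$, with $T_H$ a maximal torus of $H$. In other words, the bundle $G'\to G'/H$ reduces to $T_H$. Its base is simply connected and has finite $\pi_2\cong\pi_1(H)$, so its second integral cohomology group vanishes. Every principal torus bundle over it is then trivial, and $G'\to G'/H$ has a section.

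Let $P$ be the product of the factors $G_j$ with $p_j(\fh)\ne0$. The section restricts to a section of $P\to P/H$. By Lemma~\ref{scheerer}(1), $P$ is homeomorphic to $H\times Q\times(S^7)^b$. Since $\Spin(8)\approx\Spin(7)\times S^7$, Lemma~\ref{scheerer}(2) gives an isomorphism
$$P\times\Spin(7)^b\cong H\times Q\times\Spin(8)^b.$$
We compare simple factors. Either $H$ is isomorphic to a factor of $P$, which gives (a), or $H\cong\Spin(7)$, $b\ge1$ and $\Spin(8)$ is a factor of $P$, which gives (b).
\end{proof}

\begin{prop}\label{center}
The center of $\fk$ meets $[\fg,\fg]$ trivially.
\end{prop}

\begin{proof}
Otherwise there is a circle $Z\subset K\cap G'$ that is central in $K$. Its fundamental group dies in $G$. We apply Lemma~\ref{basic}(1) with $i=1$ and use the natural isomorphism $\pi_1(K)\otimes\R\cong\fk/[\fk,\fk]$. This gives
$$\mathfrak z\subseteq\fk_v+[\fk,\fk]\qquad\text{for every }v\in\fp.$$
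If $\fg_j$ contains no large ideal, Lemma~\ref{trace} shows that $p_j(\mathfrak z)$ lies in the derived algebra of $p_j(\fk)$. Being central, it is zero.

Let $I$ be the non-empty set of the indices with $p_j(\mathfrak z)\ne0$. For $j\in I$, the algebra $\fg_j$ contains a large ideal, and its group $H_j$ commutes with the circle $p_j(Z)$. By Proposition~\ref{large}, $G_j/H_j$ is the unit sphere $S^{2a_j-1}$ of a complex or quaternionic space, and $p_j(Z)$ acts on it on the right by scalars. So $G_j/H_jp_j(Z)=\C P^{a_j-1}$. The connected group $p_j(K)$ normalizes $H_j$ and centralizes $p_j(Z)$, hence it equals $H_jp_j(Z)$.

Let us fix $j\in I$ for which $a:=a_j$ is least, and set $\Sigma:=\prod_{i\in I}G_i/H_i$. We have natural maps
$$\Sigma/Z\longrightarrow X\longrightarrow\C P^{a-1}.$$
The map $\Sigma\to\Sigma/Z$ is a circle bundle, and $\Sigma$ is $(2a-2)$-connected. By the Gysin sequence, the rational Euler class $e$ of this bundle satisfies $e^{a-1}\ne0$. The generator of $H^2(\C P^{a-1})$ pulls back to a non-zero multiple of $e$. Since $\chi(\C P^{a-1})=a$, the pullback of $T\C P^{a-1}$ to $X$ has non-zero Euler class. But this pullback is the bundle associated with a non-zero quotient of $\fp$, so (\ref{fv}) gives it a section without zeros. This is a contradiction.
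\end{proof}

Propositions~\ref{large}, \ref{small} and~\ref{center} prove the first assertion of Theorem~\ref{main}.

\subsection{Construction of the permutant measures}\label{construction}

We no longer assume (V). Suppose that $G=G_1\times\dots\times G_s$ is simply connected, $K$ is connected and $(\fg,\fk)$ is admissible. In particular, $\fk$ is semisimple. To each simple ideal of $\fk$ we attach one index $j$ and one of the types (a), (b), (c). Let $A$ be the product of the factors attached to ideals of type (a) or (b), and let $B$ be the product of all the other factors. Let $b$ be the number of ideals of type (b), and set $Y:=B\cdot o$.

\begin{lem}\label{product}
The $B$-space $Y$ is a product of spaces from Examples~\ref{exgroup}--\ref{extriality}, one for each factor of $B$. There are a $G$-equivariant fibration $X\to(S^7)^b$ having $Y$ as a fiber and a smooth map $\sigma\colon(S^7)^b\to A$ such that $\sigma(u)$ acts on $(S^7)^b$ as componentwise left octonion multiplication by $u$. The map
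$$(S^7)^b\times Y\to X,\qquad(u,y)\mapsto\sigma(u)y,$$
is a diffeomorphism.
\end{lem}

\begin{proof}
All the embeddings of $\so(7)$ in $\so(8)$ are equivalent under automorphisms. So if $\fh$ is of type (a) or (b), with index $j$, then $p_j(\fh)$ has zero centralizer in $\fg_j$, and every other simple ideal of $\fk$ projects to zero there. Two ideals of type (c) cannot have the same index, since each has rank at least $2$ and a centralizer of rank at most $1$.

We write $K=K_AK_B$, where $K_B$ is generated by the ideals of type (c) and $K_A$ by the others. Then $K_B\subset B$. The projection $K_A\to A$ has finite kernel, and its image is a product of simple factors of $A$ and of subgroups $\Spin(7)\subset\Spin(8)$. This image is simply connected, so the kernel is trivial. Hence $K\cap B=K_B$, and $Y=B/K_B$ is a product as stated.

The projection $G\to A$ induces a fibration of $X$ over $(\Spin(8)/\Spin(7))^b=(S^7)^b$, whose fiber over the base point $(1,\dots,1)$ is $Y$. Left multiplication by unit octonions is a smooth map $S^7\to\SO(8)$, and it lifts to $\Spin(8)$. The product of $b$ such lifts is $\sigma$. Since $\sigma(u)$ maps $Y$ onto the fiber over $u$, the last assertion follows.
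\end{proof}

We can now complete the proof of Theorem~\ref{main}. Let $X$ be simply connected and $(\fg,\fk)$ admissible. As before, we can assume that $G=T\times G'$. The orbits of $G'$ are the connected fibers of a fibration of $X$ over a torus, which must be a point. So $G'$ is transitive. Its stabilizer is connected, and by admissibility its Lie algebra is $[\fk,\fk]$. By Corollary~\ref{orbits} we can replace $G$ by $G'$, and Lemma~\ref{product} applies.

Let $z=\sigma(c)y_1$ be any point of $X$. Taking the product of the maps given in Examples~\ref{exgroup}--\ref{extriality}, we obtain a continuous map $f\colon Y\to Y$ whose graph lies in $B\cdot(o,y_1)$. We define $h\colon X\to X$ by
$$h(\sigma(u)y):=\sigma(u)\sigma(c)f(y).$$
For each $y\in Y$ there is $g\in B$ with $(y,f(y))=g\cdot(o,y_1)$. Since $A$ and $B$ commute,
$$\bigl(\sigma(u)y,\ h(\sigma(u)y)\bigr)=\sigma(u)g\cdot(o,z).$$
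So the graph of $h$ lies in $O_z$. Corollary~\ref{orbits} gives the weak representation property, and Theorem~\ref{criterion} gives the local one.

If no symplectic pair occurs in (c), then $f$ can be chosen to be a diffeomorphism. The map $h$ covers the diffeomorphism $u\mapsto uc$ of $(S^7)^b$ and is a diffeomorphism between corresponding fibers. It is therefore a diffeomorphism of $X$, and the representation property holds.\qed

\section{Classification of the signal domains}\label{domains}

Theorem~\ref{main} determines the possible domains, whatever the group.

\begin{thm}\label{manifolds}
If $(X,G)$ has the representation property, or just the weak one, then $X$ is finitely covered by a product of odd-dimensional spheres and a compact connected Lie group. Conversely, every such product has the representation property for some compact transitive group. In particular, a closed simply connected manifold has the representation property for some compact transitive Lie group if and only if it is diffeomorphic to such a product.
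\end{thm}

\begin{proof}
After passing to a finite cover of $X$, we can assume that $G=T\times G'$ and that $K$ is connected. By Theorem~\ref{main}, the center of $\fk$ projects injectively to $\mathfrak t$. Let $T_1\subseteq T$ be a subtorus whose Lie algebra is complementary to the image. The group $T_1\times G'$ is transitive, and the identity component of its stabilizer is $[K,K]$. Hence $T_1\times G'/[K,K]$ is a finite cover of $X$. By Lemma~\ref{product}, it is a product of the stated kind.

For the converse, we let the Lie group act on itself by left translations and $\SO(2m)$ act on each factor $S^{2m-1}$. We then take products of the maps in Examples~\ref{exgroup} and~\ref{exsphere}.
\end{proof}

On symmetric spaces all our properties coincide, and no assumption on the fundamental group is needed.

\begin{cor}
Let $X$ be a compact connected Riemannian symmetric space, and let $G$ be its isometry group or the identity component of that group. The following conditions are equivalent.
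\begin{enumerate}
\item $(X,G)$ has the weak representation property.
\item $(X,G)$ has the representation property.
\item Every linear GEO $F$ is $F_\mu$ for a permutant measure concentrated on isometries, with $\|\mu\|=\|F\|$.
\item The universal cover of $X$ is a Riemannian product of a Euclidean space, round odd-dimensional spheres and compact simple Lie groups with bi-invariant metrics.
\end{enumerate}
\end{cor}

\begin{proof}
The implications $(3)\Rightarrow(2)\Rightarrow(1)$ are clear.

Assume (1). A non-flat irreducible factor that is not a group is given by a symmetric pair $(\fg_j,\fk_j)$, where $\fk_j\ne0$ is an ideal of $\fk$ contained in $\fg_j$. By Theorem~\ref{main}, $\fk_j$ is semisimple and each of its simple ideals satisfies (c). There is room for only one such ideal in $\fg_j$. The only symmetric pairs in (c) are $(\so(2m),\so(2m-1))$, so (4) holds.

Assume (4). The deck transformations commute with the transvections of the universal cover~\cite[Section 8.3]{Wo}. They are therefore products of Euclidean translations, maps $\pm\mathrm{id}$ of the spheres, and translations by central elements of the groups. They commute with the products of Euclidean translations and the isometries of Examples~\ref{exgroup} and~\ref{exsphere}. These products thus descend to $X$, and every $O_y$ contains the graph of an isometry. Proposition~\ref{graphs}(1) gives (3).
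\end{proof}

\begin{ex}
A vanishing Euler characteristic is far from sufficient. For the standard actions, the weak representation property fails on $V_l(\R^n)$ and on the Grassmannian of $l$-planes in $\R^n$ whenever $2\le l\le n-2$. It also fails on $\SU(n)/\SO(n)$ for $n\ge3$, and on $\E_6/\Ff$. On $S^2\times S^3$ it fails for every compact transitive group, although this manifold is parallelizable. In each case Theorem~\ref{criterion} provides counterexamples with smooth kernels of arbitrarily small range.
\end{ex}

\begin{ex}
On a given domain the answer depends on the group. The sphere $S^5$ has the representation property for $\SO(6)$ but not for $\mathrm U(3)$. The sphere $S^{15}$ has it for $\SO(16)$ and $\SU(8)$, but not for $\Sp(4)$ or $\Spin(9)$.
\end{ex}

\section{Discussion}\label{discussion}

On a finite domain, transitivity is enough for permutant measures of total variation at most one to produce all linear GENEOs. We have shown that on a closed manifold the same statement forces the domain to be finitely covered by a product of odd-dimensional spheres and a compact Lie group. For the classical actions on these products, the required measures are averages of conjugates of explicit diffeomorphisms. On all other domains some smooth local filters are missed, and passing from homeomorphisms to continuous maps does not help. Our obstructions concern the bound $\|\mu\|\le1$, which is what certifies non-expansiveness, and we make no claim about measures of larger total variation.

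Two questions remain open in our setting. The first is whether, for $n$ divisible by $24$ and for every quaternion $c$ with $|c|<1$, there is a homeomorphism $h$ of $S^{4n-1}$ with $\langle x,h(x)\rangle_\HH=c$ for all $x$. A positive answer would remove the last hypothesis of Theorem~\ref{main}. The second is to list the actions when $X$ is neither simply connected nor symmetric. In that case Theorem~\ref{main} restricts the Lie algebras and Theorem~\ref{criterion} gives an exact criterion, but we have not determined which finite quotients satisfy it.

\end{document}
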